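# Long-time limits of prevention in a multi-agent model for maritime crime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Orlando's planar model of commercial, pirate and coast guard ships over long time horizons. We assume that the commercial routes stay in a bounded region and that pirate ships react only to nearby ships, with interactions of arbitrary strength. For every deterministic control, in the particle system and in its mean-field limits, the expected rate of dangerous contacts has exact order $1/t$, uniformly in the number and speed of the guards. The optimal number of contacts therefore grows like $\log T$. Controls that observe the $M$ pirate ships obey the same lower bound up to time $M/\log^8M$. If the repulsion from the guards is radial, the guards are fast enough and fuel is not charged, then observation reduces the optimum to order $\log\min\{T,M\}$ for large $M$. In this case, moving the whole pirate population takes time $M^2$, up to logarithms. The main tool is a two-sided Gaussian bound, valid for all times, for planar diffusions with a bounded drift of arbitrary size in $L^\infty_tL^p_x$, $p<2$. The bound fails for $p=2$.

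## 1. Introduction

Much of the work on multi-agent systems concerns large populations steered by a few controlled agents. One usually passes to the mean-field limit in the population, keeps the number of controlled agents fixed, and studies the resulting control problem on a fixed time interval [2, 6, 13]. The estimates come from Grönwall's inequality and deteriorate exponentially with the horizon. They do not say how much a few agents can achieve in the long run, or for how long the mean-field problem remains accurate.

We address both questions for the model of maritime crime introduced by Orlando [21], which builds on [10]. There are $N$ commercial ships $X_n$, $M$ pirate ships $Y_m$ and $L$ controlled guard ships $Z_\ell$. Each pirate ship is a planar Brownian motion with drift
$$
b(t,y)=\frac1L\sum_{\ell=1}^L K^{\rm pg}(y-Z_\ell(t))-\frac1N\sum_{n=1}^N K^{\rm pc}(y-X_n(t)). \tag{1.1}
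$$
The guards try to reduce the time integral of the rate of dangerous contacts
$$
\mathcal R(t)=\frac1{NM}\sum_{n,m}\mathbb E\,H^{\rm d}(X_n(t)-Y_m(t)). \tag{1.2}
$$
The model and our assumptions are given in Section 3. The main ones are that commercial ships remain in a bounded region and that $K^{\rm pc}$ and $H^{\rm d}\ge0$ have compact support. No kernel is assumed to be small.

In Section 5 we consider deterministic controls, as in [21]. If $K^{\rm pg}\in L^p$ for some $p<2$, Theorem 5.1 gives
$$
\frac1{Ct}\le \mathcal R(t)\le \frac Ct\qquad(t\ge1)
$$
for every such control, with $C$ independent of $N$, $M$, $L$ and the speed of the guards. The same holds in the mean-field models. Thus the best patrol planned in advance gains at most a constant factor over any other. The condition $p<2$ is sharp: with a suitable kernel in $L^2$, one motionless guard can make the total number of contacts finite.

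In Sections 6 and 7 the guards may observe the pirate ships, $K^{\rm pg}$ has compact support, and $M$ is large. By Theorem 6.2, observation does not change the order of the number of contacts before time $M/\log^8M$. If $K^{\rm pg}$ is radial and nonzero and the guards are fast enough, Theorem 7.3 shows that a single moving guard prevents almost all contacts after time $M\log^qM$, for some $q$. Under these assumptions the least expected number of contacts, with fuel not charged, satisfies
$$
\mathcal V^{\rm ad}_{N,M}(T)\asymp\log\min\{T,M\}.
$$
If in addition commercial ships do not deviate from their routes, it differs by $O(\log\log M)$ from the mean-field value $\mathcal V_N$ at the horizon $\min\{T,M\}$. A second threshold occurs at $T\approx M^2$, beyond which the guards can displace the whole pirate population. These conclusions are collected in Theorem 7.4. We do not identify the constant in front of the logarithm, and the powers of $\log M$ are not optimized.

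All of this rests on Theorem 4.1. It gives two-sided Gaussian bounds, for all times, for a planar diffusion whose drift is bounded and belongs to $L^\infty_tL^p_x$ with $p<2$. The plane is critical here. By time $t$ a guard can sweep an area of order $t$, which is also the area occupied by the pirate ships. Accordingly, Girsanov's formula loses a power of $t$, and the Duhamel series converges uniformly in time only for small kernels. There is no decreasing free energy either, because the guards do work on the system and pursuit is not a reciprocal interaction.

The closest earlier result is due to Carrillo, Gómez-Castro, Yao and Zeng [8], following the small-data result [7]. They prove convergence to the heat kernel for aggregation–diffusion equations with a bounded even potential, using the gradient flow structure. In the plane, Theorem 4.1 removes the need for this structure (Remark 4.5). The Gaussian bounds for time-dependent drifts in [16, 22, 27] require a condition on the divergence, smallness, or a bounded time interval. Herding by repulsion is studied in [17, 19]. The scale $M^2$ agrees with the diffusive scaling in Aldous's "up the river" problem, solved in [25], where a unit drift is shared among Brownian particles on a line.

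## 2. Notation and preliminary results

### 2.1. Basic notation

We write $B_r(x)$ for open discs, $B_r=B_r(0)$, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^2)$. The heat kernel is $G_t(y)=(2\pi t)^{-1}e^{-|y|^2/(2t)}$. Positive constants $c,C$ may change from line to line.

For $1\le p\le 2$, let $\mathcal K_p(A)$ be the class of Borel fields $b\colon[0,\infty)\times\mathbb R^2\to\mathbb R^2$ with
$$
|b|\le A,\qquad \|b(t,\cdot)\|_p\le A\quad\text{for all }t.
$$
By interpolation, such fields also satisfy $\|b(t,\cdot)\|_2\le A$.

### 2.2. Diffusions with bounded drift

For bounded Borel $b$, the equation $dY=b(t,Y)\,dt+dW$ is well posed in law. Its solution is a strong Markov process, with law given by Girsanov's formula [15]. We write $\mathbb P_{s,x}$ for the law with $Y(s)=x$, and $\Gamma_b(s,x;t,y)$ for the transition density. We use three classical facts.

*Local Gaussian bounds* [1]. For each $\tau>0$ there is $C_\tau\ge1$, depending only on $\tau$ and $\sup|b|$, such that
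$$
C_\tau^{-1}G_{(t-s)/C_\tau}(y-x)\le\Gamma_b(s,x;t,y)\le C_\tau G_{C_\tau(t-s)}(y-x)\qquad(0<t-s\le\tau). \tag{2.1}
$$

*Markovian projection* [5, 14]. Let $dY=\beta(t)\,dt+dW$ with $\beta$ bounded and progressively measurable. Then $Y$ has the same one-time marginals as the diffusion with the same initial law and drift $\bar b(t,y)=\mathbb E(\beta(t)\mid Y(t)=y)$.

*Khasminskii's lemma.* If $\chi\ge0$ and $\mathbb E_{s,x}\int_s^T\chi(t,Y(t))\,dt\le\Lambda$ for all $s,x$, then the Markov property gives
$$
\mathbb E\Big(\int_0^T\chi(t,Y(t))\,dt\Big)^k\le k!\,\Lambda^k\qquad(k\ge1). \tag{2.2}
$$

### 2.3. Two inequalities

If $\mathcal H(\mathbb Q|\mathbb P)$ denotes relative entropy, every event $E$ satisfies
$$
\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathcal H(\mathbb Q|\mathbb P)+\log2. \tag{2.3}
$$
We also use Trudinger's inequality [26] in the form
$$
\|w\|_k\le C\sqrt k\,\|w\|_{H^1(\mathbb R^2)}\qquad(k\ge2). \tag{2.4}
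$$

## 3. Description of the model

*The system.* We choose the unit of length so that the diffusion coefficient in [21] is $\kappa=1/2$. With $b$ as in (1.1), the system reads
$$
\begin{cases}
\dot X_n=v^N_n(X)\Big(\mathbf r(X_n)+\frac1M\sum_{m}K^{\rm cp}(X_n-Y_m)\Big),\\[2pt]
dY_m=b(t,Y_m)\,dt+dW_m,\\[2pt]
\dot Z_\ell=\frac1L\sum_{\ell'}K^{\rm gg}(Z_\ell-Z_{\ell'})+u_\ell.
\end{cases} \tag{3.1}
$$
The field $\mathbf r$ describes the routes and $v^N_n$ models congestion. The control $u$ takes values in a compact set $\mathcal U\subset(\mathbb R^2)^L$. The initial positions $X^0,Z^0$ are deterministic.

*Assumptions.* The first one is the setting of [21].

- **(H1)** The functions $\mathbf r$, $v^N$, $H^{\rm d}$ and all kernels are Lipschitz, and $0\le v^N_n\le v_{\max}$. The $Y^0_m$ are i.i.d., with a law $\mu^{\rm p}_0$ of finite first moment. The $W_m$ are independent Brownian motions, independent of the $Y^0_m$.
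- **(H2)** $K^{\rm cp}$ and $K^{\rm gg}$ are bounded. $K^{\rm pc}$ and $H^{\rm d}$ have compact support, and $0\le H^{\rm d}\not\equiv0$. Moreover $K^{\rm pg}\in L^p\cap L^\infty$ for some $p\in[1,2)$.
- **(H3)** For some $R_0$ we have $|X^0_n|\le R_0$, and $\mathbf r(x)\cdot x\le-\|K^{\rm cp}\|_\infty|x|$ whenever $|x|\ge R_0$.

By (H3), commercial ships remain in $\bar B_{R_0}$ and have uniformly bounded speed. We fix $R\ge1$ such that $K^{\rm pc}(y-x)$ and $H^{\rm d}(x-y)$ vanish when $|x|\le R_0$ and $|y|\ge R$.

*Mean-field models.* Two limits of (3.1) are obtained in [21]. As $M\to\infty$, the empirical measure of the pirate ships is replaced by the law $\mu^{\rm p}(t)$ of one ship. As $N\to\infty$ afterwards, the empirical measure of the commercial ships converges to a probability measure $\mu^{\rm c}(t)$. In both limits the commercial ships have a deterministic distribution supported in $\bar B_{R_0}$. The sums over these populations in (1.1) and (1.2) become integrals.

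*Controls and costs.* A control is *deterministic* if it is a measurable function of time. It is *adapted* if it is progressively measurable for the filtration $(\mathcal F_t)$ generated by the $Y_m^0$ and $W_m$. In both cases (3.1) is solved path by path.

We write $\mathcal V_{N,M}(T)$, $\mathcal V_N(T)$ and $\mathcal V(T)$ for the infimum of $\int_0^T\mathcal R\,dt$ over deterministic controls, in (3.1) and in its two limits respectively. The infimum over adapted controls in (3.1) is $\mathcal V^{\rm ad}_{N,M}(T)$. The costs $\mathcal J_{N,M},\mathcal J_N,\mathcal J$ of [21] also include the fuel term $\frac12\int_0^T|u|^2\,dt$.

Contacts are governed by the fraction of pirate ships near the routes,
$$
\Pi(t)=\frac1M\sum_m\mathbb P(Y_m(t)\in B_R).
$$

**Lemma 3.1.** *Assume (H1)–(H3). For every adapted control and $t\ge1/2$,*
$$
c\,\Pi(t-\tfrac12)\le\mathcal R(t)\le C\,\Pi(t).
$$
*For given $R$, the constants do not depend on $N,M,L,\mathcal U,Z^0$.*

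*Proof.* The upper bound follows from the choice of $R$.

Put $s=t-\frac12$. The process $\xi=X_n-Y_m$ is a Brownian motion plus a uniformly bounded adapted drift. Let $\mathcal E$ be the Girsanov density that removes this drift on $[s,t]$, so that $\mathbb E(\mathcal E^2\mid\mathcal F_s)\le C$. On $\{Y_m(s)\in B_R\}$ we have $|\xi(s)|\le R+R_0$, and hence
$$
c\le \big(G_{1/2}*\sqrt{H^{\rm d}}\big)(\xi(s))=\mathbb E\big(\mathcal E\sqrt{H^{\rm d}(\xi(t))}\,\big|\,\mathcal F_s\big)\le C\,\mathbb E\big(H^{\rm d}(\xi(t))\,\big|\,\mathcal F_s\big)^{1/2}.
$$
Square, take expectations and average over $n,m$. ∎

## 4. Gaussian bounds for drifts of arbitrary size

**Theorem 4.1.** *Let $1\le p<2$ and $A>0$. There is $C=C(p,A)$ such that, for every $b\in\mathcal K_p(A)$, all $0\le s<t$, all $x$ and a.e. $y$,*
$$
C^{-1}G_{(t-s)/C}(y-x)\le\Gamma_b(s,x;t,y)\le C\,G_{C(t-s)}(y-x). \tag{4.1}
$$
*If $t-s\ge2$, then also*
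$$
\|\Gamma_b(s,x;t,\cdot)-G_{t-s}(\cdot-x)\|_1\le C\,(t-s)^{\frac12-\frac1p}\log(t-s). \tag{4.2}
$$

Mollification in $(t,y)$ preserves $\mathcal K_p(A)$. By Girsanov's formula and dominated convergence, the corresponding laws converge in total variation on bounded time intervals. We may therefore assume in the proofs below that $b$ is smooth with bounded derivatives. All integrations by parts are then justified by Gaussian decay.

### 4.1. A scale-invariant estimate

The rescaled field $\lambda b(s+\lambda^2t,x+\lambda y)$ obeys the same $L^\infty_tL^2_x$ bound as $b$. We first need an auxiliary estimate that depends on this bound only.

Estimates of this type were proved by Safonov [24] for elliptic equations, by Chen [9] when $\sup_t|b|\in L^2_x$, and in higher dimensions by Röckner and Zhao [23] under a condition on $\operatorname{div}b$. Chen's norm is not bounded uniformly in time for a moving guard, so we give a complete proof. Averaging over concentric shells is an idea from [9, 24], and the logarithmic energy estimate goes back to Nash [20].

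**Proposition 4.2.** *Let $b$ be bounded and smooth, with $\sup_t\|b(t)\|_2\le A$. There is $\theta=\theta(A)\in(0,1)$ such that, for all $s,x,\lambda$ and every Borel set $D\subset B_\lambda(x)$ with $|D|\ge\frac14|B_\lambda|$,*
$$
\mathbb P_{s,x}\big(Y\text{ stays in }B_\lambda(x)\text{ on }[s,s+\lambda^2],\ Y(s+\lambda^2)\in D\big)\ge\theta.
$$

*Proof.* For the given $b$, let $\theta(\lambda)$ be the infimum of these probabilities over $s,x,D$. Fix $s,x,\lambda,D$ and rescale so that the process starts at $(0,0)$ and the disc is $B_1$. We still write $b$ for the rescaled field. Set
$$
\varphi(t,z)=\mathbb P_{t,z}\big(Y\text{ stays in }B_1\text{ on }[t,1],\ Y(1)\in D\big),\qquad
S(t,z)=\frac12\int_t^1\big(G_{\tau-t}*|b(\tau)|^2\big)(z)\,d\tau.
$$

*Step 1* (Comparison with Brownian motion). Let $t\le\frac12$ and $|z|\le\frac34$. Since $|D\cap B_{9/10}|\ge0.06\pi$, Brownian motion realizes the event defining $\varphi$ with probability at least an absolute constant $q_0>0$. The entropy of Wiener measure relative to $\mathbb P_{t,z}$ is $S(t,z)$. By (2.3),
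$$
\varphi(t,z)\ge e^{-(S(t,z)+1)/q_0}. \tag{4.3}
$$
For small $\lambda$ the rescaled field is bounded by $1$, so $\theta(\lambda)\ge e^{-2/q_0}$ for all small $\lambda$.

Fix an integer $n\ge2e^{(32A^2+1)/q_0}$ and put $r=1/(4n)$. For $1\le k\le n$, let $\tau_k$ be the hitting time of $\{|y|=2kr\}$ and let $x_k=Y(\tau_k)$.

*Step 2* (Fast exit). Suppose that $\mathbb P(\tau_n\le r^2)\ge\frac12$. Let $F_k$ be the event that $\tau_k\le r^2$ and $Y$ stays in $B_r(x_k)$ on $[\tau_k,\tau_k+r^2]$. On $F_k$ we have $\tau_j>r^2$ for $j>k$, so the $F_k$ are disjoint. On $F_k$ the path also remains in $B_{3/4}$ until time $\tau_k+r^2\le\frac12$.

On $\{\tau_k\le r^2\}$, let $S_k$ be the mean of $S(\tau_k+r^2,\cdot)$ over $B_r(x_k)$. This function is at most $2S_k$ on at least half of the disc. The strong Markov property, the definition of $\theta(r\lambda)$ and (4.3) give
$$
\varphi(0,0)\ge\sum_k\mathbb E\big[1_{F_k}\varphi(\tau_k+r^2,Y(\tau_k+r^2))\big]
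\ge\theta(r\lambda)\,\mathbb E\Big[1_{\{\tau_n\le r^2\}}\sum_ke^{-(2S_k+1)/q_0}\Big]. \tag{4.4}
$$

We bound $\sum_kS_k$ on $\{\tau_n\le r^2\}$. We have $1_{B_r}/|B_r|\le4G_{r^2}$. For $t\ge\tau_k+r^2$ we have $t-\tau_k\in[t/2,t]$, and so $G_{t-\tau_k}\le2G_t$. Hence
$$
S_k\le4\int_{r^2}^1\int G_t(y-x_k)\,|b(t,y)|^2\,dy\,dt.
$$
Since $|x_k|=2kr$, for $t\ge r^2$ we get
$$
\sum_kG_t(y-x_k)\le\frac1{2\pi t}\sum_ke^{-(|y|-2kr)^2/(2t)}\le\frac1{2\pi t}\Big(1+\frac{\sqrt{2\pi t}}{2r}\Big)\le\frac1{2r\sqrt t}.
$$
Therefore $\sum_kS_k\le4A^2/r=16A^2n$. By Jensen's inequality, the last sum in (4.4) is at least $ne^{-(32A^2+1)/q_0}\ge2$. Thus $\varphi(0,0)\ge\theta(r\lambda)$.

*Step 3* (Slow exit). Suppose instead that $\mathbb P(\tau_n>r^2)\ge\frac12$. Let $\rho(t)$ be the density of $Y(t)$ and $w=\log(1+\rho)$. The Fokker–Planck equation gives
$$
\frac d{dt}\int w=\frac12\int|\nabla w|^2-\int\frac{\rho}{1+\rho}\,b\cdot\nabla w\ge\frac14\|\nabla w\|_2^2-A^2.
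$$
Since $0\le\int w\le1$, there is $t_*\in(0,r^2]$ with $\|\nabla w(t_*)\|_2^2\le4(A^2+r^{-2})$. Also $\|w\|_2\le1$, because $w^2\le\rho$. By (2.4),
$$
\|\rho(t_*)\|_2\le\sum_{k\ge1}\frac{\|w(t_*)\|_{2k}^k}{k!}\le C(A).
$$
Consequently
$$
\mathbb E\,S(t_*,Y(t_*))\le\|\rho(t_*)\|_2\,A^2\int_0^1\|G_t\|_2\,dt\le C_*(A).
$$
With probability at least $\frac14$, both $\tau_n>t_*$ and $S(t_*,Y(t_*))\le4C_*$. By (4.3),
$$
\varphi(0,0)\ge\theta_0:=\tfrac14e^{-(4C_*+1)/q_0}.
$$

*Step 4* (Conclusion). We have shown that $\theta(\lambda)\ge\min\{\theta_0,\theta(r\lambda)\}$ for every $\lambda$. Iterating down to the small scales of Step 1 gives $\theta(\lambda)\ge\min\{\theta_0,e^{-2/q_0}\}$. ∎

**Corollary 4.3.** *Under the same assumptions there are $\alpha\in(0,\frac12]$ and $c,C$, depending only on $A$, such that for every bounded continuous $g$,*
$$
|\mathbb E_{s,x}g(Y(t))-\mathbb E_{s,x'}g(Y(t))|\le C\|g\|_\infty\Big(\frac{|x-x'|}{\sqrt{t-s}}\Big)^\alpha, \tag{4.5}
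$$
$$
\mathbb E_{s,x}\exp\Big(c\,\frac{|Y(t)-x|^2}{t-s}\Big)\le C. \tag{4.6}
$$

*Proof.* Put $\psi(s',x')=\mathbb E_{s',x'}g(Y(t))$ and $Q_\lambda=[s,s+\lambda^2]\times B_\lambda(x)$. Let $4\lambda^2\le t-s$, and let $\bar\psi$ be a median of $\psi(s+\lambda^2,\cdot)$ on $B_{4\lambda/5}(x)$.

For $(s',x')\in Q_{\lambda/10}$, the disc with center $x'$ and radius $(s+\lambda^2-s')^{1/2}$ contains $B_{4\lambda/5}(x)$ and lies in $B_{2\lambda}(x)$. Each of the sets $\{\psi(s+\lambda^2,\cdot)\ge\bar\psi\}$ and $\{\psi(s+\lambda^2,\cdot)\le\bar\psi\}$ fills at least a quarter of it. Proposition 4.2 and optional stopping give
$$
\theta\bar\psi+(1-\theta)\inf_{Q_{2\lambda}}\psi\le\psi(s',x')\le\theta\bar\psi+(1-\theta)\sup_{Q_{2\lambda}}\psi.
$$
Thus $\operatorname{osc}_{Q_{\lambda/10}}\psi\le(1-\theta)\operatorname{osc}_{Q_{2\lambda}}\psi$, and iteration gives (4.5).

For (4.6) we use the exit time argument of [4]. Let $\sigma_0=s$, and let $\sigma_{j+1}$ be the first exit time from $B_\lambda(Y(\sigma_j))$ after $\sigma_j$. By Proposition 4.2,
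$$
\mathbb E\big(e^{-(\sigma_{j+1}-\sigma_j)/\lambda^2}\,\big|\,\mathcal F_{\sigma_j}\big)\le1-\theta/2=:e^{-2\beta}.
$$
Hence $\mathbb P(|Y(t)-x|\ge n\lambda)\le e^{(t-s)/\lambda^2-2\beta n}$. Choosing $\lambda^2=(t-s)/(\beta n)$ gives $\mathbb P(|Y(t)-x|^2\ge n(t-s)/\beta)\le e^{-\beta n}$ for all $n\ge1$, which implies (4.6). ∎

### 4.2. Comparison with the heat flow at large scales

At large scales the drift is small in $L^p$ but not in $L^2$. To handle this we quantify a known principle (see [11]): uniform continuity of solutions and an $L^1$ bound on the right-hand side exclude concentration of gradients.

**Proposition 4.4.** *Let $b\in\mathcal K_p(A)$ be smooth, with $p<2$. There are $\gamma>0$, $\Lambda>2$ and $C$, depending only on $p$ and $A$, such that for all $\tau\ge1$ and all $s,x,y$,*
$$
\big|\mathbb E_{s,x}G_\tau(Y(s+\tau)-y)-G_{2\tau}(x-y)\big|\le C\tau^{-\gamma}G_{\Lambda\tau}(x-y).
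$$

*Proof.* Rescale to $s=0$, $y=0$, $\tau=1$. The new field satisfies
$$
\|b(t)\|_2\le A,\qquad\|b(t)\|_p\le A\varepsilon,\qquad\varepsilon:=\tau^{\frac12-\frac1p}\le1.
$$
The function $\psi(t,x)=\mathbb E_{1-t,x}G_1(Y(1))$ takes values in $[0,1]$ and solves
$$
\partial_t\psi=\tfrac12\Delta\psi+f,\qquad f(t)=b(1-t)\cdot\nabla\psi(t),\qquad\psi(0)=G_1.
$$

*Step 1* (Energy estimates). Testing with $\psi$ and using $\|f\|_1\le A\|\nabla\psi\|_2$, we obtain
$$
\int_0^1\big(\|\nabla\psi\|_2^2+\|f\|_1^2\big)\,dt\le C. \tag{4.7}
$$
Let $w=\psi-G_\varepsilon*\psi$. By (4.5), $\|w(t)\|_\infty\le C(\varepsilon/t)^{\alpha/2}$, while $\|w(0)\|_2\le C\varepsilon$. The function $w$ solves the heat equation with source $f-G_\varepsilon*f$. Testing with $w$ and using (4.7) gives
$$
\int_0^1\|\nabla w\|_2^2\,dt\le\|w(0)\|_2^2+4\int_0^1\|w\|_\infty\|f\|_1\,dt\le C\varepsilon^{\alpha/2}.
$$

*Step 2* (Smallness of the source). Young's inequality gives $\|G_\varepsilon*\nabla\psi\|_{p'}\le C\varepsilon^{-1/2}\|\nabla\psi\|_2$. Splitting $\nabla\psi=\nabla w+G_\varepsilon*\nabla\psi$, we get
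$$
\int_0^1\|f\|_1\,dt\le\int_0^1\big(A\|\nabla w\|_2+A\varepsilon\|G_\varepsilon*\nabla\psi\|_{p'}\big)\,dt\le C\varepsilon^{\alpha/4}.
$$

*Step 3* (Pointwise bound). Let $E=\psi(1)-G_2$. Duhamel's formula gives $\|E\|_1\le C\varepsilon^{\alpha/4}$. By (4.5), the $\alpha$-Hölder seminorm of $E$ is bounded, so $\|E\|_\infty\le C\|E\|_1^{\alpha/(2+\alpha)}$. By (4.6), we also have $|E(x)|\le Ce^{-c|x|^2}$. The geometric mean of the last two bounds gives the claim. ∎

### 4.3. Proof of Theorem 4.1

We sum the errors over dyadic scales, as in the large-scale regularity theory of [3].

*Step 1* (Uniform upper bound). Take $s=0$. By (2.1) we may assume $t>2$. For those $k\ge0$ with $\tau_k:=2^{-k}t\ge1$, set
$$
a_k(y)=\mathbb E_{0,x}G_{\tau_k}(Y(t-\tau_k)-y).
$$
Then $a_0=G_t(\cdot-x)$. The Markov property at time $t-2\tau_k$ and Proposition 4.4 give
$$
|a_k-a_{k-1}|\le C\tau_k^{-\gamma}\,G_{(\Lambda-2)\tau_k}*a_{k-1}\le C\tau_k^{-\gamma}\|a_{k-1}\|_\infty.
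$$
The sum $\sum_k\tau_k^{-\gamma}$ is bounded independently of $t$. It follows that
$$
\|a_k\|_\infty\le C/t,\qquad\|a_k-a_0\|_\infty\le C\tau_k^{-\gamma}/t. \tag{4.8}
$$
Choose $k$ with $\tau_k\in[1,2)$ and apply (2.1) on $[t-\tau_k,t]$. This yields $\Gamma_b(0,x;t,y)\le C\|a_k\|_\infty\le C/t$.

*Step 2* (Gaussian upper bound). For a small $a>0$ and any $T<\infty$, let $\mathcal M$ be the supremum of
$$
h\,e^{a|x-y|^2/h}\,\Gamma_b(s,x;s+h,y)
$$
over $s,x,y$ and $h\le T$. It is finite for $a\le1/(2C_1)$, by (2.1) with $\tau=1$ and the Chapman–Kolmogorov identity.

Put $Y'=Y(s+h/2)$. Interpolating between Step 1 and the definition of $\mathcal M$, we find
$$
\Gamma_b(s,x;s+h,y)=\mathbb E_{s,x}\Gamma_b(s+\tfrac h2,Y';s+h,y)\le\frac{C\mathcal M^{3/4}}h\,\mathbb E_{s,x}e^{-\frac{3a}{2h}|Y'-y|^2}.
$$
Since $|x-y|^2\le\frac32|Y'-y|^2+3|Y'-x|^2$, estimate (4.6) gives $\mathcal M\le C\mathcal M^{3/4}$ when $a=a(A)$ is small. Hence $\mathcal M$ is bounded independently of $T$.

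*Step 3* (Lower bound). Let $s=0$ and $|x-y|\le\sqrt t$, so that $a_0(y)\ge c_0/t$. By (4.8) there is $\tau_*=\tau_*(p,A)\ge2$ such that $a_k(y)\ge c_0/(2t)$ whenever $\tau_k\ge\tau_*$.

If $t\ge2\tau_*$, choose $k\ge1$ with $\tau_k\in[\tau_*,2\tau_*)$. The density of $Y(t-\tau_k)$ is at most $C/t$. Hence, for a large constant $R_*$, the event $|Y(t-\tau_k)-y|>R_*$ contributes at most $c_0/(4t)$ to $a_k(y)$. Therefore
$$
\mathbb P_{0,x}\big(|Y(t-\tau_k)-y|\le R_*\big)\ge c/t,
$$
and (2.1) gives $\Gamma_b(0,x;t,y)\ge c/t$. For $t<2\tau_*$ this follows from (2.1) directly.

If $|x-y|>\sqrt t$, we use the usual chaining [12]. Take $n=\lceil9|x-y|^2/t\rceil$ steps of duration $t/n$, through discs of radius $\frac13\sqrt{t/n}$ equally spaced along the segment from $x$ to $y$. This gives $\Gamma_b\ge c^n/t$ and completes the proof of (4.1).

*Step 4* (Convergence to the heat kernel). Let $\rho(r)=\Gamma_b(0,x;r,\cdot)$. By Step 1 and Hölder's inequality, $\|b(r)\rho(r)\|_1\le C(1+r)^{-1/p}$. Duhamel's formula gives
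$$
\|\rho(t)-G_t(\cdot-x)\|_1\le C\int_0^t(t-r)^{-1/2}(1+r)^{-1/p}\,dr,
$$
and (4.2) follows. ∎

**Remark 4.5.** Consider a planar McKean–Vlasov system with finitely many species, additive Brownian noise, laws $\rho_i(t)$ and drifts $\sum_jK_{ij}*\rho_j(t)$. If $K_{ij}\in L^p\cap L^\infty$ with $p<2$, Young's inequality places all drifts in some $\mathcal K_p(A)$. Each $\rho_i(t)$ therefore approaches the heat kernel in $L^1$. The planar case of [8, Theorem 1.3] treats one species with $K=-\nabla V$, where $V$ is bounded and even and $\Delta V\in L^1$, for data of finite entropy and second moment. None of these additional conditions is needed here.

## 5. Long-time behavior for deterministic controls

**Theorem 5.1.** *Assume (H1)–(H3). There is $C$, independent of $N,M,L,\mathcal U,Z^0$, such that the following hold for every deterministic control, in (3.1) and in both mean-field models.*

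1. *The density $\rho^{\rm p}(t)$ of a pirate ship satisfies $\|\rho^{\rm p}(t)-G_t*\mu_0^{\rm p}\|_1\le Ct^{\frac12-\frac1p}\log t$ for $t\ge2$.*
2. *For $t\ge1$ we have $(Ct)^{-1}\le\mathcal R(t)\le C/t$.*

*In particular, for $T\ge2$ the values $\mathcal V_{N,M}(T)$, $\mathcal V_N(T)$ and $\mathcal V(T)$ lie between $C^{-1}\log T$ and $C\log T$. If $0\in\mathcal U$, so do the infima of $\mathcal J_{N,M}$, $\mathcal J_N$ and $\mathcal J$.*

*Proof.* *Step 1* (Mean-field models). The drift is deterministic. It is the difference of an average of translates of $K^{\rm pg}$ and an average of translates of $K^{\rm pc}$. It therefore lies in $\mathcal K_p(A)$, with $A$ depending only on these kernels.

Integrating (4.2) against $\mu_0^{\rm p}$ gives (1). Integrating (4.1) gives $c/t\le\rho^{\rm p}(t,y)\le C/t$ for $y\in B_R$ and $t\ge\frac12$. This implies (2).

*Step 2* (Particle system). The drift is now random, because commercial ships react to pirate ships. However, the guard term in (1.1) is deterministic, and the other term is bounded by $\|K^{\rm pc}\|_\infty1_{B_R}(y)$. The Markovian projection of the drift of $Y_m$ therefore lies in $\mathcal K_p(A)$, again with a uniform $A$. The bounds of Step 1 hold for the density of $Y_m(t)$, and Lemma 3.1 gives (2).

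The last assertions follow by integration in time, taking $u=0$ for the upper bound on the costs with fuel. ∎

**Remark 5.2.** Theorems 4.1 and 5.1 fail for $p=2$. Let $K^{\rm pc}=0$, and let one guard rest at the origin, with a Lipschitz kernel satisfying
$$
K^{\rm pg}(y)=\frac{y}{|y|^2\log|y|}\qquad(|y|\ge2).
$$
This kernel lies in $L^2\cap L^\infty$. Outside $B_2$, the function $1/\log|y|$ is annihilated by $\frac12\Delta+K^{\rm pg}\cdot\nabla$, and it vanishes at infinity. The diffusion is therefore transient, and $\int_0^\infty\mathcal R\,dt<\infty$.

## 6. Estimates for adapted controls

From now on we also assume:

- **(H4)** $K^{\rm pg}$ has compact support.

We enlarge $R$ so that $B_{R/2}$ contains $\operatorname{supp}K^{\rm pg}$ and all the $Z^0_\ell$. Constants may now depend on $L,\mathcal U,Z^0$, but not on $N$, $M$, $T$ or the control.

Theorem 4.1 does not apply directly to a drift that reacts to the pirate ships. We get around this by counting the drifts that can occur.

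### 6.1. Reduction to deterministic drifts

Fix $T\ge2$ and $\delta\in(0,1]$. Let $\mathcal Z$ be the set of guard trajectories on $[0,T]$ produced by deterministic controls. They start at $Z^0$ and are uniformly Lipschitz.

The field $\frac1N\sum_nK^{\rm pc}(y-X_n(t))$ vanishes for $|y|\ge R$ and is Lipschitz in $(t,y)$ with a uniform constant. Let $\mathcal X$ be the set of all fields on $[0,T]\times\mathbb R^2$ with these two properties. If $K^{\rm cp}=0$, the commercial ships are deterministic and independent of the control, and we let $\mathcal X$ consist of their field alone.

Rounding values on a grid of mesh proportional to $\delta$, as in [18], gives a $\delta$-net $\mathcal N\subset\mathcal Z\times\mathcal X$ for the uniform norm with
$$
\log|\mathcal N|\le CT\delta^{-3}.
$$
For $\nu=(z,f)\in\mathcal N$, put
$$
b^\nu(t,y)=\frac1L\sum_\ell K^{\rm pg}(y-z_\ell(t))-f(t,y).
$$
These fields lie in a fixed class $\mathcal K_1(A)$. We write $\mathbb E^\nu$ for expectation under the diffusion with drift $b^\nu$ and initial law $\mu_0^{\rm p}$.

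Let $\chi^\nu(t,\cdot)$ be the indicator of $B_R\cup\bigcup_\ell B_{R+1}(z_\ell(t))$, and let $\Theta^\nu(Y)=\int_0^T\chi^\nu(t,Y(t))\,dt$. By Theorem 4.1 and (2.2), with $\Lambda=C\log T$,
$$
\mathbb E^\nu e^{\Theta^\nu/(2\Lambda)}\le2,\qquad\mathbb E^\nu(\Theta^\nu)^2\le2\Lambda^2. \tag{6.1}
$$

Now fix an adapted control. Let $\nu_*$ be the first element of $\mathcal N$ within distance $\delta$ of the realized guard trajectory and commercial field. It is a random variable, and
$$
|b|\le C\chi^{\nu_*},\qquad|b-b^{\nu_*}|\le C\delta\,\chi^{\nu_*}. \tag{6.2}
$$
Set $\bar\Theta=\frac1M\sum_m\mathbb E\,\Theta^{\nu_*}(Y_m)$, which is at most $T$.

**Lemma 6.1.** *For any bounded Borel functionals $(F^\nu)_{\nu\in\mathcal N}$ of a path,*
$$
\frac1M\sum_m\mathbb E\,F^{\nu_*}(Y_m)\le\max_\nu\log\mathbb E^\nu e^{F^\nu}+C\delta^2\bar\Theta+\frac{CT}{M\delta^3}.
$$

*Proof.* For a fixed $\nu$, put
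$$
\Sigma^\nu=\sum_mF^\nu(Y_m),\qquad I^\nu=\sum_m\int_0^T(b^\nu-b)(t,Y_m)\cdot dW_m,
$$
and let $Q^\nu$ be the quadratic variation of $I^\nu$. Under the measure $e^{I^\nu-Q^\nu/2}\,\mathbb P$, the $Y_m$ are independent diffusions with drift $b^\nu$, by uniqueness in law. Also $\mathbb E\,e^{-I^\nu-Q^\nu/2}=1$. The Cauchy–Schwarz inequality gives
$$
\mathbb E\,e^{(\Sigma^\nu-Q^\nu)/2}\le\big(\mathbb E\,e^{\Sigma^\nu+I^\nu-Q^\nu/2}\big)^{1/2}=\big(\mathbb E^\nu e^{F^\nu}\big)^{M/2}.
$$
Summing over $\nu$ and using Jensen's inequality, we get
$$
\mathbb E(\Sigma^{\nu_*}-Q^{\nu_*})\le2\log|\mathcal N|+M\max_\nu\log\mathbb E^\nu e^{F^\nu}.
$$
Finally, $\mathbb E\,Q^{\nu_*}\le C\delta^2M\bar\Theta$ by (6.2). ∎

### 6.2. Bounds valid for every adapted control

Put $T_M=M/\log^8M$. We measure the mean displacement of the pirate ships from free motion by
$$
\mathcal D(T)=\frac1M\sum_m\mathbb E\sup_{t\le T}|Y_m(t)-Y_m^0-W_m(t)|.
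$$

**Theorem 6.2.** *Assume (H1)–(H4). There are $c,C,M_0$ such that every adapted control satisfies the following.*

1. *For $T\ge2$ we have $\mathcal D(T)\le C\log T+CM^{-1}T\log^{5/2}T$.*
2. *If $M\ge M_0$ and $2\le2T'\le T\le T_M$, then $\int_{T'}^{T}\mathcal R\,dt\ge c\log(T/T')$.*
3. *If $K^{\rm cp}=0$, $M\ge M_0$ and $2\le T\le T_M$, then $\int_0^T\mathcal R\,dt\ge\mathcal V_N(T)-C(\log M)^{-1/10}$.*

*Proof.* *Step 1* (Displacement). Apply Lemma 6.1 with $F^\nu=\Theta^\nu/(2\Lambda)$ and use (6.1). If $\delta^2\le c_1/\log T$ with $c_1$ small, the term $C\delta^2\bar\Theta$ can be absorbed. We obtain
$$
\bar\Theta\le C\log T\,\Big(1+\frac T{M\delta^3}\Big). \tag{6.3}
$$
By (6.2), $\mathcal D(T)\le C\bar\Theta$. The choice $\delta^2=c_1/\log T$ proves (1).

*Step 2* (Transfer of lower bounds). Let $T\le T_M$ with $M$ large, and choose $\delta=(\log M)^{-8/5}$. Then $T/(M\delta^3)\le\delta^2$, and (6.3) gives $\bar\Theta\le C\log M$.

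Let $F(Y)=\int_0^Tg(t,Y(t))\,dt$, where $g$ is deterministic and $0\le g\le1_{B_R}$. Since $F\le\Theta^\nu$, estimate (6.1) gives, for $\lambda>0$,
$$
\log\mathbb E^\nu e^{-\lambda F}\le-\lambda\,\mathbb E^\nu F+\lambda^2\Lambda^2.
$$
Apply Lemma 6.1 to $-\lambda F$ and divide by $\lambda$. The total error is at most $C\lambda\log^2M+C\lambda^{-1}\delta^2\log M$. With $\lambda=\delta/\sqrt{\log M}$, we obtain
$$
\frac1M\sum_m\mathbb E\,F(Y_m)\ge\min_\nu\mathbb E^\nu F-C(\log M)^{-1/10}. \tag{6.4}
$$

*Step 3* (Conclusion). For (2), let $g$ be the indicator of $[T'-\frac12,T-\frac12]\times B_R$. Theorem 4.1 gives $\mathbb E^\nu F\ge c\log(T/T')$. For large $M$ the error in (6.4) is at most half of this. Lemma 3.1 then gives (2).

For (3), take $g(t,y)=(N\|H^{\rm d}\|_\infty)^{-1}\sum_nH^{\rm d}(X_n(t)-y)$. Each $\nu$ comes from a deterministic control, so $\|H^{\rm d}\|_\infty\mathbb E^\nu F\ge\mathcal V_N(T)$. ∎

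## 7. Prevention by a feedback control

We now show that the scales $M$ and $M^2$ in Theorem 6.2 are correct up to logarithms, under one more assumption.

- **(H5)** $K^{\rm pg}(w)=h(|w|)\,w/|w|$ is not identically zero, and $\mathcal U\supset(\bar B_{U_0})^L$.

This is the form of kernel suggested in [21]. The speed $U_0$ is defined in (7.2). It depends only on the kernels, $L$ and $R$.

We call $Z_\ell^0$ the *base* of guard $\ell$. In the feedback strategies below, guards $2,\dots,L$ rest at their bases. Put $A=1+\|K^{\rm pg}\|_\infty+\|K^{\rm pc}\|_\infty$ and $K=K^{\rm pg}/L$. Then $|b|\le A$ and
$$
|b(t,y)-K(y-Z_1(t))|\le A\,1_{B_R}(y). \tag{7.1}
$$
When guard 1 is also at its base, $b$ vanishes outside $B_R$.

### 7.1. Escorting one pirate ship

**Lemma 7.1.** *There are $c_*>0$ and $U_1\ge1$ with the following property. Suppose that guard 1 is at its base at time $t_0$ and selects a pirate ship $Y$. There is a feedback with $|\dot Z_1|\le U_1$ such that, for every $\lambda>0$, with conditional probability at least $1-e^{-c_*\lambda/4}$,*
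$$
|Y(t_0+t)|\ge\tfrac34|Y(t_0)|+\tfrac12c_*t-\lambda-2(R+1)
$$
*for as long as the feedback is applied.*

*Proof.* Let $e$ be a unit vector with $e\cdot Y(t_0)=|Y(t_0)|$. By radial symmetry there are $r_0,v_0>0$, independent of $e$, and a point $\xi_e\in B_{R/2}$ such that $e\cdot K\ge v_0$ on $B_{r_0}(\xi_e)$. Define
$$
\xi=Y-Z_1-\xi_e,\qquad\langle\xi\rangle=(1+|\xi|^2)^{1/2},\qquad\dot Z_1=U_1\,\xi/\langle\xi\rangle.
$$
By Itô's formula, the drift of $\langle\xi\rangle$ is at most $1+A-U_1|\xi|^2/\langle\xi\rangle^2$.

Choose a convex function $\sigma\in C^2(\mathbb R)$ with
$$
\sigma(x)=x\ \text{ for }x\ge R+1,\qquad0<c_\sigma\le\sigma'\le1,\qquad\sigma''\ge2A\sigma'\ \text{ on }[-R,R].
$$
For example, take $\sigma'(x)=\exp(-\int_x^\infty\zeta)$, where $\zeta\ge0$ is continuous, equals $2A$ on $[-R,R]$ and vanishes outside $[-R-1,R+1]$.

By (7.1), the drift of $\sigma(e\cdot Y)$ is at least $\sigma'\,e\cdot K(Y-Z_1)$. This is at least $2c_*:=c_\sigma v_0$ when $|\xi|<r_0$, and at least $-A$ otherwise. Put $\varepsilon=\min\{\frac14,\frac{c_*}{1+A}\}$. For $U_1$ large, the process
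$$
\Xi=\sigma(e\cdot Y)-\varepsilon\langle\xi\rangle
$$
has drift at least $c_*$ everywhere. Its martingale part has quadratic variation at most $4t$. By the exponential martingale inequality, with probability at least $1-e^{-c_*\lambda/4}$,
$$
\Xi(t_0+t)\ge\Xi(t_0)+\tfrac12c_*t-\lambda\quad\text{for all }t.
$$
To conclude, note that $\Xi(t_0)\ge\frac34|Y(t_0)|-\frac14(R+1)$ and $\Xi\le|Y|+R+1$. ∎

We call this feedback an *escort*, and we set
$$
C_0=1+24/c_*,\qquad U_0=\|K^{\rm gg}\|_\infty+2C_0U_1A. \tag{7.2}
$$
Under (H5), each guard can be given any velocity of modulus at most $2C_0U_1A$.

### 7.2. Intercepting all pirate ships

After time $M$, pirate ships mostly approach the routes one at a time. The next lemma makes this precise for any control that acts in a bounded region.

**Lemma 7.2.** *Let $\varrho\ge1$, $s<t$ and $0\le\tau\le\varrho$. Assume that the adapted field $b$ satisfies $|b|\le A1_{B_\varrho}$ on $[s,t+\tau]$. Let $E_m$ be the event that $Y_m$ visits $\bar B_\varrho$ during $[t,t+\tau]$. Then, with $C=C(A)$ and $m\ne m'$,*
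$$
\mathbb P(E_m)\le\frac{e^{C\varrho}}{t-s},\qquad\mathbb P(E_m\cap E_{m'})\le\frac{e^{C\varrho}}{(t-s)^2}.
$$

*Proof.* Let $\zeta$ be continuous, with $A1_{[0,\varrho]}\le\zeta\le A1_{[0,\varrho+1]}$. Define a radial $C^2$ function $\Phi$, up to a constant, by
$$
\Phi'(r)=\frac2r\int_0^rx\exp\Big(2\int_x^r\zeta\Big)\,dx.
$$
Then $\frac12\Delta\Phi-\zeta\Phi'=1$ and $\Phi'\ge r$. For $r\le\varrho+1$ we have $\Phi'\le e^{C\varrho}$. For $r\ge\varrho+1$ we have $\Phi'=r+c_\varrho/r$, with $0\le c_\varrho\le e^{C\varrho}$. Thus $(\Phi')^2\le r^2+e^{C\varrho}$, and we can choose $0<\Phi(0)\le e^{C\varrho}$ so that $(\Phi')^2\le2\Phi$.

A direct computation shows that $\psi(\vartheta,y)=\vartheta^{-1}e^{-\Phi(|y|)/\vartheta}$ satisfies
$$
\partial_\vartheta\psi\ge\tfrac12\Delta\psi+\zeta|\nabla\psi|.
$$
Put $\vartheta_0=\varrho+\Phi(\varrho)\le e^{C\varrho}$. For $t'\in[s,t+\tau]$, consider $\psi(\vartheta_0+t+\tau-t',Y_m(t'))$, stopped at the first visit of $Y_m$ to $\bar B_\varrho$ from time $t$ on.

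This is a bounded nonnegative supermartingale. It starts below $1/(t-s)$, and on $E_m$ it ends above $1/(2e\vartheta_0)$. The product of the processes for $m$ and $m'$ is also a supermartingale, because their martingale parts are orthogonal. Both bounds follow. ∎

**Theorem 7.3.** *Assume (H1)–(H5). There are $q,C,M_0$ such that, for $M\ge M_0$, every deterministic control on $[0,M]$ extends to an adapted control on $[0,\infty)$ with*
$$
\int_M^\infty\mathcal R\,dt\le C\log\log M,\qquad\int_{M\log^qM}^\infty\mathcal R\,dt\le\frac C{\log M}.
$$

*Proof.* *Step 1* (The strategy). Let $k_0$ be the largest integer with $2^{k_0}\le M\log^qM$, where $q\ge1$ is chosen in Step 5. After time $M$ the guards sail back to their bases, which takes time at most $CM$. For large $M$ they are at rest there during $[2^{k_0-1},2^{k_0}]$. Up to this point the control is deterministic, so Theorem 5.1 gives
$$
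\int_M^{2^{k_0}}\mathcal R\,dt\le C\log\log M. \tag{7.3}
$$

For $k\ge k_0$ put $a=a_0\log k$, with $a_0$ also chosen in Step 5. For large $M$ we have $a\ge16(R+1)$. Divide $[2^k,2^{k+1}]$ into slots $[t_j,t_{j+1}]$ whose common length $\tau$ is a power of two in $[C_0a,2C_0a)$.

If exactly one pirate ship is in $B_{2a}$ at time $t_j$, guard 1 escorts it for time $\tau-a/A$. It then returns to its base along a straight line in time $a/A$. Otherwise guard 1 rests during the slot. This strategy is admissible by (7.2). On $[2^{k-1},2^{k+1}]$ the field $b$ is supported in $B_\varrho$, where $\varrho=4C_0U_1a$.

Fix $k$ and a pirate ship $Y=Y_m$. Sums over $j$ below run over the slots of $[2^k,2^{k+1}]$. Let $P_j$ be the event that $Y$ and some other pirate ship both visit $\bar B_\varrho$ in slot $j$. By Lemma 7.2,
$$
\sum_j\mathbb P(P_j)\le\eta_k:=Mk^{q_1}2^{-k}, \tag{7.4}
$$
where $q_1$ depends on $a_0$ but not on $q$. The probability that $Y$ visits $B_R$ in the first slot is also at most $\eta_k$.

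*Step 2* (Slots in which $Y$ is escorted). Apply Lemma 7.1 with $\lambda=a/8$. Outside an event of conditional probability $e^{-ca}$, we have $|Y|\ge\frac34|Y(t_j)|-\frac a4$ during the escort and $|Y|\ge11a$ at its end. During the return of the guard, the drift moves $Y$ by at most $a$. So does the noise, except with probability $Ce^{-ca}$.

Thus, outside a failure event $F_j$ of conditional probability at most $Ce^{-ca}$,
$$
|Y(t_{j+1})|\ge8a,\qquad\text{and }Y\text{ avoids }B_R\text{ in the slot if }|Y(t_j)|\ge a. \tag{7.5}
$$
By convention, $F_j$ does not occur when $Y$ is not escorted.

*Step 3* (Number of escorts). The function $f(y)=\log_+(|y|/a)$ is subharmonic, has Lipschitz constant $1/a$, and vanishes on $B_a$. We bound the conditional mean increment of $f(Y)$ over a slot from below. The first two cases follow from Itô's formula after mollifying $f$.

- If the guard rests, the increment is nonnegative.
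- If another ship is escorted, it is at least $-2C_0A\,\mathbb P(P_j\mid\mathcal F_{t_j})$.
- If $Y$ is escorted, (7.5) shows that it is at least $\frac23\log8-\log2=\log2$, for large $M$.

Moreover $\mathbb Ef(Y(2^{k+1}))\le Ck$. Summing over $j$ shows that the expected number of escorts of $Y$ is at most $C(k+\eta_k)$. If $Y(t_j)\in B_{2a}$, then either $Y$ is escorted or $P_j$ occurs. Hence
$$
\sum_j\mathbb P(Y(t_j)\in B_{2a})\le C(k+\eta_k). \tag{7.6}
$$

*Step 4* (Unnoticed approaches). Let $O_j$ be the event that the guard rests in slot $j$, that $|Y(t_j)|\ge2a$, and that $Y$ reaches $\bar B_a$ during the slot. Such a path must first reach the circle of radius $3a/2$.

From that moment $Y$ moves as a Brownian motion until it enters $B_R$. With conditional probability at least $1-Ce^{-ca}$, it moves by less than $a/2$ during the rest of the slot. In that case $O_j$ does not occur and $Y(t_{j+1})\in B_{2a}$. Therefore
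$$
\mathbb P(O_j)\le Ce^{-ca}\,\mathbb P(Y(t_{j+1})\in B_{2a}). \tag{7.7}
$$

*Step 5* (Conclusion). Call slot $j$ *good* if none of $P_j,F_j,O_j$ occurs. In a good slot, either $Y$ is escorted and (7.5) holds, or $Y$ stays outside $\bar B_a$. Hence $Y$ avoids $B_R$ in the second of any two consecutive good slots. By (7.4), (7.6) and (7.7),
$$
\mathbb E\int_{2^k}^{2^{k+1}}1_{B_R}(Y)\,dt\le C\tau\big(\eta_k+ke^{-ca}\big).
$$
The constant $c$ does not depend on $a_0$. Choose $a_0=4/c$, and then $q=q_1+2$. Summing over $k\ge k_0$ and using Lemma 3.1, we get
$$
\int_{2^{k_0}}^\infty\mathcal R\,dt\le C\big(Mk_0^{q_1+1}2^{-k_0}+k_0^{-1}\big)\le\frac C{\log M}.
$$
Together with (7.3), this proves the theorem. ∎

### 7.3. The optimal control problem for large $M$ and $T$

**Theorem 7.4.** *Assume (H1)–(H5). There are $c,C,M_0$ such that the following hold for all $N$, all $M\ge M_0$ and all $T\ge2$.*

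1. *The optimal number of contacts with observation satisfies*
$$
c\log\min\{T,M\}\le\mathcal V^{\rm ad}_{N,M}(T)\le C\log\min\{T,M\}.
$$
2. *If $K^{\rm cp}=0$, then*
$$
\big|\mathcal V^{\rm ad}_{N,M}(T)-\mathcal V_N(\min\{T,M\})\big|\le C\log\log M.
$$
3. *The largest mean displacement over adapted controls satisfies*
$$
c\,\frac TM-C\sqrt T\le\sup_u\mathcal D(T)\le C\log T+C\,\frac TM\log^{5/2}T.
$$
*In particular, as $T\to\infty$, it is $o(\sqrt T)$ if $T=o(M^2/\log^5M)$, and it is much larger than $\sqrt T$ if $T/M^2\to\infty$.*

*Proof.* *Step 1* (Order of the value). Theorem 6.2(2), applied on $[1,\min\{T,T_M\}]$, gives the lower bound in (1). Deterministic controls are adapted, so Theorem 7.3 gives
$$
\mathcal V^{\rm ad}_{N,M}(T)\le\mathcal V_{N,M}(\min\{T,M\})+C\log\log M. \tag{7.8}
$$
For $T\le M$ the last term can be omitted. The upper bound in (1) now follows from Theorem 5.1.

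*Step 2* (Comparison with the mean-field value). If $K^{\rm cp}=0$, then $\mathcal V_{N,M}=\mathcal V_N$, so (7.8) is one half of (2). For the other half, put $T_1=\min\{T,T_M\}$. Theorem 6.2(3) gives $\mathcal V^{\rm ad}_{N,M}(T)\ge\mathcal V_N(T_1)-C$. Theorem 5.1(2) gives
$$
\mathcal V_N(\min\{T,M\})\le\mathcal V_N(T_1)+C\log(M/T_M),
$$
and $\log(M/T_M)=8\log\log M$.

*Step 3* (Displacement). The upper bound in (3) is Theorem 6.2(1). For the lower bound, let guard 1 escort each pirate ship in turn for time $T/(2M)$, returning to its base in the same time after each escort. Lemma 7.1 with $\lambda=4/c_*$ gives
$$
\mathbb E\sup_{t\le T}|Y_m(t)|\ge\frac{c_*T}{8M}-C\qquad\text{for every }m.
$$
Subtracting $\mathbb E|Y_m^0|+\mathbb E\sup_{t\le T}|W_m(t)|\le C\sqrt T$ completes the proof. ∎

## References

1. D. G. Aronson, Non-negative solutions of linear parabolic equations, *Ann. Scuola Norm. Sup. Pisa* 22 (1968).
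2. G. Ascione, D. Castorina, F. Solombrino, Mean-field sparse optimal control of systems with additive white noise, *SIAM J. Math. Anal.* 55 (2023).
3. M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization, *Comm. Pure Appl. Math.* 40 (1987).
4. M. T. Barlow, R. F. Bass, The construction of Brownian motion on the Sierpinski carpet, *Ann. Inst. H. Poincaré Probab. Statist.* 25 (1989).
5. G. Brunick, S. Shreve, Mimicking an Itô process by a solution of a stochastic differential equation, *Ann. Appl. Probab.* 23 (2013).
6. M. Burger, R. Pinnau, C. Totzeck, O. Tse, A. Roth, Instantaneous control of interacting particle systems in the mean-field limit, arXiv:1903.12407.
7. J. A. Cañizo, J. A. Carrillo, M. E. Schonbek, Decay rates for a class of diffusive-dominated interaction equations, *J. Math. Anal. Appl.* 389 (2012).
8. J. A. Carrillo, D. Gómez-Castro, Y. Yao, C. Zeng, Asymptotic simplification of aggregation-diffusion equations towards the heat kernel, arXiv:2105.13323.
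9. G. Chen, Non-divergence parabolic equations of second order with critical drift in Lebesgue spaces, arXiv:1511.01215.
10. G. M. Coclite, M. Garavello, L. V. Spinolo, A mathematical model for piracy control through police response, *NoDEA* 24 (2017).
11. L. C. Evans, *Weak Convergence Methods for Nonlinear Partial Differential Equations*, CBMS 74, AMS, 1990.
12. E. B. Fabes, D. W. Stroock, A new proof of Moser's parabolic Harnack inequality using the old ideas of Nash, *Arch. Rational Mech. Anal.* 96 (1986).
13. M. Fornasier, B. Piccoli, F. Rossi, Mean-field sparse optimal control, *Philos. Trans. Roy. Soc. A* 372 (2014).
14. I. Gyöngy, Mimicking the one-dimensional marginal distributions of processes having an Itô differential, *Probab. Theory Related Fields* 71 (1986).
15. I. Karatzas, S. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.
16. D. Kinzebulatov, Yu. A. Semënov, Regularity for parabolic equations with singular non-zero divergence vector fields, arXiv:2205.05169.
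17. D. Ko, E. Zuazua, Asymptotic behavior and control of a "guidance by repulsion" model, arXiv:1911.01133.
18. A. N. Kolmogorov, V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces, *Uspekhi Mat. Nauk* 14 (1959).
19. A. Lama, M. di Bernardo, Shepherding control and herdability in complex multiagent systems, arXiv:2307.16797.
20. J. Nash, Continuity of solutions of parabolic and elliptic equations, *Amer. J. Math.* 80 (1958).
21. G. Orlando, Mean-field optimal control in a multi-agent interaction model for prevention of maritime crime, *Adv. Contin. Discrete Models* (2023), Paper No. 24.
22. Z. Qian, G. Xi, Parabolic equations with singular divergence-free drift vector fields, *J. London Math. Soc.* 100 (2019).
23. M. Röckner, G. Zhao, SDEs with critical time dependent drifts: weak solutions, arXiv:2012.04161.
24. M. V. Safonov, Non-divergence elliptic equations of second order with unbounded drift, in *Nonlinear Partial Differential Equations and Related Topics*, AMS, 2010, 211–232.
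25. W. Tang, L.-C. Tsai, Optimal surviving strategy for drifted Brownian motions with absorption, *Ann. Probab.* 46 (2018).
26. N. S. Trudinger, On imbeddings into Orlicz spaces and some applications, *J. Math. Mech.* 17 (1967).
27. Q. S. Zhang, Gaussian bounds for the fundamental solutions of $\nabla(A\nabla u)+B\nabla u-u_t=0$, *Manuscripta Math.* 93 (1997).
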